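\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Numerical Integration of Tensor Neural Networks\\ beyond Polynomial Integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Jin and Xie showed that a polynomial in a tensor neural network $\Psi$ and its derivatives can be integrated over a box deterministically, to any order, and with work polynomial in the dimension $d$. We prove that all three properties survive when the integrand is multiplied by a bounded semialgebraic function of $\Psi$, of expressions such as $|\nabla\Psi|^2$ and $\Delta\Psi$, and of sums of one-dimensional functions. This factor may be discontinuous, and no monotonicity or transversality is assumed. For a fixed rank, a fixed analytic architecture with bounded parameters, and any $0<\delta\le1$, accuracy $\eps$ costs $O(d^{O(1/\delta)}\eps^{-\delta})$ real operations. If the factors and denominators inside the nonlinearity stay away from zero, the cost per separable term is $O(d^{1+\delta}\eps^{-\delta})$, as for composite Gauss rules in the polynomial case. The latter bound applies to a class of domains that are not tensor products.

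\vskip0.3cm\noindent{\bf Keywords.} Tensor neural network, numerical integration, discontinuous integrand, high-order quadrature, non-tensor-product domain.

\vskip0.2cm\noindent{\bf AMS subject classifications.} 65D30, 65D40, 65Y20, 68T07.
\end{abstract}

\section{Introduction}

Neural network methods for high-dimensional partial differential equations minimize loss functions that are integrals in many variables. Their accuracy is therefore limited by the quadrature. Monte Carlo sampling applies to almost any integrand, but needs on the order of $\eps^{-2}$ samples for accuracy $\eps$.

Wang, Jin and Xie \cite{WJX} avoid sampling by using the tensor neural network (TNN), a sum of $p$ products of one-dimensional networks. Their main theorem concerns a polynomial $F$ of degree $k$ in a TNN $\Psi$ and its derivatives of order at most $m$, with coefficients of rank $q$. It evaluates the tensor Gauss rule for $F$, with $N$ points per direction, in
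\begin{equation}\label{old}
O\big(dqT_1k^2p^k((d+m)^m+k)^kN\big)
\end{equation}
operations, where $T_1$ is the cost of a one-dimensional evaluation. Later TNN solvers, for example \cite{CS,CFWX}, rest on the same principle. The proof expands $F$ into finitely many products, so it needs a polynomial integrand and a box. It does not cover $|\Psi|$, $\sqrt{1+|\nabla\Psi|^2}$, or even the constant $1$ on a cube cut by a hyperplane. Domains other than boxes are listed as an open topic in \cite{WJX}.

Several methods reach such integrands. One can train a second TNN to fit the integrand \cite{LLWX}, and the accuracy then depends on the training. For the absolute value of a sum of $p$ products on a finite grid, posed as a total variation distance, Fu \cite{Fu} has a deterministic algorithm whose cost contains the factor $(d/\eps)^{2p}$. Bhattacharyya, Cormode, Fu and Meel \cite{BCFM} obtain polynomial dependence on $p$ by random sampling. Gunluk \cite{Gunluk} approximates the volume of a cube under a fixed number of monotone convex separable constraints in time polynomial in $d$ and $1/\eps$. These three algorithms control relative errors, but do not give arbitrary order of convergence. Preintegration \cite{GKLS} smooths kinks and jumps under a monotonicity condition, which cannot in general be dropped \cite{GKS}. For general ReLU networks, Feischl, Gr\"a\ss le and Zehetgruber \cite{FGZ} reach the error $W^{-c\sqrt{\log\log W}}$ with work $W$. Their $c$ is inversely proportional to the size of the network, so this does not give work polynomial in $d$.

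The aim of this paper is to obtain arbitrary order and polynomial dependence on $d$ together. We integrate $F\cdot G$, where $F$ is a sum of $R$ products as in \cite{WJX}, and $G$ is a bounded semialgebraic function of a fixed number of products and sums of one-dimensional functions. For every $0<\delta\le1$, Theorem \ref{main} gives a deterministic scheme with complexity
\[
O\big(T_1R\,d^{c_*/\delta}\eps^{-\delta}\big)\ \text{ in general},\qquad
O\big(T_1R\,d^{1+\delta}\eps^{-\delta}\big)\ \text{ in the zero-free case}.
\]
The bounds are uniform in the network parameters, however degenerate the discontinuities are. To our knowledge, no bound of this form was known even for $\int|\Psi|\,dx$. The error is measured against the $L^1$ size of the terms of $F$, and the constants depend on the number of arguments of $G$.

The main new step is a smoothing estimate. After a bounded number of coordinates has been set aside by pivoting, the distribution of the arguments of $G$ is smooth to a prescribed order, on the scale on which all the other coordinates together fluctuate. Those coordinates then enter only through one-dimensional integrals. Several tools are borrowed. The separation of a few dominant variables recalls the critical index of Servedio \cite{Servedio}. We obtain fractional smoothness by integration by parts, as Bogachev, Kosov and Zelenov \cite{BKZ} do for polynomials, and combine independent contributions as in Stam's inequality \cite{Stam}. In fixed dimension we use the monotone derivative argument of Yomdin and Gromov \cite{Gromov} and eliminate one variable at a time, as Saye \cite{Saye} does.

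Section \ref{sec:tnn} describes the integrands and gives uniform estimates for the subnetworks. Section \ref{sec:quad} builds the scheme and proves the main theorem. Section \ref{sec:eig} applies it to loss functions of eigenvalue problems, and Section \ref{sec:ex} gives two examples that limit further improvement. The last section contains conclusions.

\section{Tensor neural network}\label{sec:tnn}

\subsection{The architecture and the class of integrands}

Let $\Omega=[0,1]^d$. A TNN of rank $p$ is a function
\begin{equation}\label{tnn}
\Psi(x)=\sum_{j=1}^p\prod_{i=1}^d\phi_{i,j}(x_i),
\end{equation}
where $\phi_{i,j}$ is the $j$-th output of the $i$-th subnetwork. We discard terms that vanish identically.

Let $K\subset\R^D$ be a compact convex polytope with nonempty interior. An \emph{analytic family} on $K$ is a subset of
\[
\{\lambda\Phi(\cdot,\theta):\lambda\in\R,\ \theta\in\Theta\},
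\]
where $\Theta$ is a compact convex polytope and $\Phi$ is real analytic near $K\times\Theta$. Polynomials of bounded degree form an analytic family. So do the outputs of networks with fixed hidden layers, bounded parameters and an analytic activation, such as the sine used in \cite{WJX}.

A bounded number of products, derivatives and linear combinations of members of analytic families again yields an analytic family. The coefficients of a linear combination may be arbitrary, because the largest can be absorbed into $\lambda$ and the others become parameters in $[-1,1]$. One may also compose with all affine maps from a fixed polytope into $K$, or pass to a finite union of families.

We study the integral
\begin{equation}\label{I}
I=\int_\Omega F(x)\,G(u(x),v(x))\,dx
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(A1)] $F(x)=\sum_{\ell=1}^R\prod_{i=1}^dw_{i,\ell}(x_i)$, where the factors are smooth and $\|w_{i,\ell}^{(j)}\|_\infty\le A_j\|w_{i,\ell}\|_{L^1}$ for a fixed sequence $(A_j)_{j\ge0}$. We write
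\[
\|F\|_*=\sum_{\ell=1}^R\prod_{i=1}^d\|w_{i,\ell}\|_{L^1}.
\]
\item[(A2)] The arguments $u=(u_1,\dots,u_{r_1})$ and $v=(v_1,\dots,v_{r_2})$ are
\[
u_j(x)=\prod_{i=1}^df_{i,j}(x_i),\qquad v_j(x)=\sum_{i=1}^d\frac{g_{i,j}(x_i)}{h_{i,j}(x_i)}.
\]
All $f_{i,j},g_{i,j},h_{i,j}$ lie in a fixed analytic family $\mathcal F$ on $[0,1]$, and no $f_{i,j}$ or $h_{i,j}$ is identically zero. The number $r=r_1+r_2\ge1$ is fixed.
\item[(A3)] $G:\R^r\to[-1,1]$ is a fixed semialgebraic function. That is, its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.
\end{itemize}
The better of our two bounds holds in the \emph{zero-free case}:
\begin{itemize}
\item[(Z)] For a fixed $c_0>0$, each $f$ among the $f_{i,j}$ and $h_{i,j}$ satisfies $\min|f|\ge c_0\max|f|$ on $[0,1]$.
\end{itemize}
Condition (Z) places no restriction on the $w_{i,\ell}$ or the $g_{i,j}$.

The integrand of \cite{WJX} expands into
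\begin{equation}\label{R}
R=O\big(qp^k((d+m)^m+k)^k\big)
\end{equation}
products. If its subnetworks and the one-dimensional factors of its coefficients lie in a fixed analytic family, Lemma \ref{family} below shows that (A1) holds with $A_j$ independent of $d,p,q$.

Assumption (A2) allows derivatives of $\Psi$ inside $G$. By a \emph{contraction} we mean an expression $\sum_{i_1,\dots,i_l=1}^d\prod_{e=1}^k\partial_{I_e}\Psi$, where each $I_e$ is a fixed, possibly empty, word in the symbols $i_1,\dots,i_l$. Examples are $\Psi$, $|\nabla\Psi|^2$, $\Delta\Psi$ and $\nabla\Psi^T(\nabla^2\Psi)\nabla\Psi$.

\begin{lemma}\label{contraction}
Fix $p$, an analytic family containing the $\phi_{i,j}$, and finitely many contractions. Then these contractions are, almost everywhere, polynomials in arguments $(u,v)$ satisfying (A2). The polynomials, $r$ and $\mathcal F$ do not depend on $d$.
\end{lemma}
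\begin{proof}
Let $u_j=\prod_i\phi_{i,j}$ and insert $\Psi=\sum_ju_j$. Fix the terms $u_{j_1},\dots,u_{j_k}$ and the pattern of equalities among $i_1,\dots,i_l$. The corresponding part of the contraction is
\[
u_{j_1}\cdots u_{j_k}\sum_{i_1,\dots,i_{l'}\ \mathrm{distinct}}\ \prod_{a=1}^{l'}\eta_{a,i_a}(x_{i_a}),
\qquad \eta_{a,i}=\prod_{e=1}^k\frac{\phi_{i,j_e}^{(n_{a,e})}}{\phi_{i,j_e}},
\]
with fixed orders $n_{a,e}$. By inclusion and exclusion, the sum over distinct indices is a fixed polynomial in the sums $\sum_i\prod_{a\in A}\eta_{a,i}(x_i)$, $\emptyset\ne A\subset\{1,\dots,l'\}$. We take these as the $v_j$.
\end{proof}

We count operations on real numbers. Arithmetic, comparisons, square roots, $\exp$, $\log$, $\sin$ and $\cos$ have unit cost. One value of a function in (A1) or (A2), or of its first derivative, costs at most $T_1\ge1$. An algorithm may store finitely many constants that depend on the fixed data and on the desired order. The constants $C,c>0$ below depend only on these. They never depend on $d$, $R$, $\eps$ or the particular one-dimensional functions.

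\subsection{Uniform estimates for the subnetworks}

Members of an analytic family behave like polynomials of bounded degree, even when they are very small through cancellation. Estimates of this type are known; see \cite{FY}. We derive the form we need from Frisch's theorem \cite{Frisch}: the ring of germs of real analytic functions along a compact semianalytic subset of $\R^e$ is Noetherian.

\begin{lemma}\label{family}
For an analytic family on $K$ there are a complex neighborhood $U$ of $K$, a finite set $X\subset K$, an integer $n\ge1$ and a constant $C$ such that every member $f$ has the following properties.
\begin{itemize}
\item[(a)] $f$ is holomorphic on $U$ and $\sup_U|f|\le C\max_X|f|$. In particular $\|f\|_{C^j(K)}\le C_j\|f\|_\infty$.
\item[(b)] If $\|f\|_\infty=1$, then $\{x\in K:|f(x)|\le\tau\}$ has measure at most $C\tau^{1/n}$.
\item[(c)] If $K=[0,1]$ and $\|f\|_\infty=1$, there is a set $Z\subset\mathbb C$ of at most $n$ points such that $|f(\zeta)|\ge C^{-1}\min\{1,\dist(\zeta,Z)\}^n$ whenever $\dist(\zeta,K)\le1/C$.
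\end{itemize}
\end{lemma}
\begin{proof}
Let $U_t$ be the complex $t$-neighborhood of $K$. Choose $t$ so that $\Phi$ is holomorphic near $\overline{U_{2t}}\times\Theta$, and put $U=U_t$. Let $\mathcal H$ be the real Hilbert space of square integrable holomorphic functions on $U_{2t}$ that are real on $K$.

The functions $\theta\mapsto\langle\Phi(\cdot,\theta),g\rangle$, $g\in\mathcal H$, are analytic near $\Theta$. By Frisch's theorem, those belonging to finitely many $g_1,\dots,g_l$ generate the same ideal as all of them. Hence $|\langle f,g\rangle|\le C_g\max_j|\langle f,g_j\rangle|$ for all members $f$. The uniform boundedness principle gives $\|f\|_{\mathcal H}\le C\max_j|\langle f,g_j\rangle|$. By the identity theorem, evaluations at points of $K$ span a dense subspace of the dual of $\mathcal H$. Approximate each $\langle\cdot,g_j\rangle$ within $1/(2C)$ by a combination of evaluations and absorb the error. This gives $\|f\|_{\mathcal H}\le C'\max_X|f|$, which implies (a).

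By (a) and Montel's theorem, the members with $\|f\|_\infty=1$ have compact closure under locally uniform convergence on $U$, and the closure does not contain $0$. So there are $n$ and $c$ such that, at each $x\in K$, some directional derivative of $f$ of order at most $n$ has modulus at least $2c$. By (a), its modulus is at least $c$ on a ball of fixed radius about $x$. A function on an interval with $|g^{(j)}|\ge c$, $j\ge1$, satisfies $|g|\le\tau$ on a set of length at most $C\tau^{1/j}$. If the order is zero, that set is empty for $\tau<c$. Fubini's theorem and a finite covering give (b).

For (c), compactness and Hurwitz's theorem bound the number of zeros $\zeta_j$ of $f$ in $\overline{U_{t/2}}$, counted with multiplicity. The quotient $g=f/\prod_j(\zeta-\zeta_j)$ is bounded on $U_{3t/4}$ by the maximum principle. It has no zero in $U_{t/2}$, and $\max_K|g|\ge c$. Harnack's inequality for $\log(C/|g|)$ gives $|g|\ge c'$ on $U_{t/4}$. Increasing $n$ and $C$ completes the proof.
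\end{proof}

\section{Quadrature scheme for TNN}\label{sec:quad}

We reduce \eqref{I} to one-dimensional integrals of smooth functions and to discontinuous integrals in a bounded number of variables. The latter are treated first.

\subsection{Integration in a fixed number of variables}

\begin{lemma}\label{semi}
Fix a semialgebraic function $f:[0,1]^D\times\R^e\to[-1,1]$ and $\delta>0$. For all $\theta\in\R^e$ and $0<\eps<1/2$, the integral $\int_{[0,1]^D}f(z,\theta)\,dz$ can be computed within $\eps$ in $C\eps^{-\delta}$ operations.
\end{lemma}
\begin{proof}
Fix an integer $j\ge1$. Suppose that $g\in C^j(0,1)$, that $|g|\le1$, and that $|g^{(j)}|$ is monotone. On one side of any point $\tau$ we have $|g^{(j)}|\ge|g^{(j)}(\tau)|$. Every $j$-th difference of $g$ is at most $2^j$ in modulus, so the mean value theorem on that side gives
\[
|g^{(j)}(\tau)|\le C\min\{\tau,1-\tau\}^{-j}.
\]
Partition $(0,1)$ dyadically towards both ends, omitting two end intervals of length at most $\eps$. Divide each dyadic interval into $\lceil\eps^{-1/j}\rceil$ equal parts and use $j$ Gauss points in each. This rule has $O(\eps^{-1/j}\log(1/\eps))$ nodes and positive weights of sum at most $1$. Its error is at most $C\eps$ for every such $g$.

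Write $z=(z_1,z')$. By smooth cell decomposition \cite{vdD}, there are semialgebraic functions $0=t_0\le\dots\le t_M=1$ of $(z',\theta)$ such that, on each interval $(t_{l-1},t_l)$, the function $f$ is $C^j$ in $z_1$ and $|\partial_{z_1}^jf|$ is monotone. Define
\[
f_1(\tau,z',\theta)=\sum_{l=1}^M(t_l-t_{l-1})\,f\big(t_{l-1}+\tau(t_l-t_{l-1}),z',\theta\big).
\]
The rule above, applied to $f_1$ in $\tau$, gives $\int f\,dz_1$ within $C\eps$. Moreover $f_1$ is semialgebraic, bounded by $1$ and independent of $\eps$. Regard $\tau$ as a further parameter and repeat with the next variable.

After $D$ steps, the integral is within $C\eps$ of a weighted sum of $O(\eps^{-D/j}\log^D(1/\eps))$ values of one semialgebraic function $f_D$. The relation $f_D\le y$ is described by a fixed finite list of polynomial sign tests. So bisection gives each value within $\eps$ in $O(\log(1/\eps))$ operations. Take $j>D/\delta$ and rescale $\eps$.
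\end{proof}

We also need analytic boundaries, and exponentials whose slopes are not bounded.

\begin{lemma}\label{expsum}
Fix $D$, $J$, $\delta>0$, an analytic family on $[0,1]^D$ and constants $C_j$. Let $E\subset[0,1]^D$ be defined by prescribing the signs, in $\{-1,0,1\}$, of at most $J$ functions of the form
\[
P=\sum_{j=1}^Ja_je^{\ell_j},
\]
where the $a_j$ belong to the family and the $\ell_j$ are arbitrary real affine functions. Let $\|W\|_{C^j}\le C_j$ for all $j$. Then $\int_EW\,dz$ can be computed within $\eps$ using $C\eps^{-\delta}$ operations and evaluations of $W$ and the $a_j$.
\end{lemma}
\begin{proof}
We first remove the exponentials. Put $L=\lceil C\log(1/\eps)\rceil$ and triangulate the cube. Functions on a simplex are identified with their affine pullbacks to the standard simplex.

Consider one sum $P$ on one simplex. Using Lemma \ref{family}(a), delete the coefficients that vanish identically. Scale the others so that $1\le\|a_j\|_\infty\le C$, moving the scale factors into the $\ell_j$. If at most one term is left, stop. Otherwise cut the simplex by the hyperplanes $\ell_j-\ell_{j'}=l$, $l=-L,\dots,L$, for all nonconstant differences, and triangulate. This takes $O(L^C)$ operations. On each new simplex, one of two cases occurs.
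\begin{itemize}
\item Some $\ell_{j'}-\ell_j$ with $j\ne j'$ oscillates by at most $1$. Merge these two terms into $(a_j+a_{j'}e^{\ell_{j'}-\ell_j})e^{\ell_j}$. The new coefficient lies in a fixed analytic family. Repeat the procedure on this simplex with one term fewer.
\item One $\ell_j$ exceeds all the others by at least $L$ throughout. Then $\sgn P=\sgn a_j$ except where $|a_j|\le Ce^{-L}$, and we stop.
\end{itemize}
By Lemma \ref{family}(b), the exceptional sets fill at most a fraction $\eps$ of the simplex that was cut, provided the constant in $L$ is large. The recursion has depth at most $J$. We treat the other sums in turn, refining the partition. The result is $O(L^C)$ simplices on which, outside a set of total measure $C\eps$, each $P$ has the sign of a known member $a$ of a fixed analytic family.

Next, divide each of these simplices regularly into $M^D$ smaller ones. Interpolate $W$ and each $a$ by polynomials of degree $j$ on the small simplices. The errors are at most $CM^{-j}$ and $CM^{-j}\|a\|_\infty$. The zero function is reproduced exactly. Any other $a$ has the sign of its interpolant outside a fraction $CM^{-j/n}$ of the simplex, by Lemma \ref{family}(b). Here $n$ does not depend on $j$. Choose $j>2nD/\delta$ and $M=\lceil\eps^{-n/j}\rceil$.

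It remains to integrate bounded polynomials over parts of the standard simplex defined by polynomial signs. The degrees are fixed, so Lemma \ref{semi} applies, with the coefficients as parameters and with exponent $\delta/4$. The total error is $C\eps$ and the work is $O(L^C\eps^{-3\delta/4})$.
\end{proof}

\subsection{Leading coordinates and the smoothing estimate}

By linearity it suffices to treat one nonzero term $F=\prod_iw_i(x_i)$. In the analysis we normalize $\|w_i\|_{L^1}=1$. The scheme is homogeneous in each $w_i$ and needs this norm only up to a constant factor, which by (A1) is given by the maximum of $|w_i|$ on a fixed grid. Let $\PP$ and $\EE$ refer to independent variables $x_i$ with densities $|w_i|$.

Define
\[
\sigma_i=(\sgn f_{i,j})_{j\le r_1},\qquad
\gamma_i=\big((\log|f_{i,j}|)_{j\le r_1},\ (g_{i,j}/h_{i,j})_{j\le r_2}\big).
\]
Let $\nu_i$ be the image of the signed measure $w_i\,dx_i$ under $(\sigma_i,\gamma_i)$ in the abelian group $\{\pm1\}^{r_1}\times\R^r$. Then
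\begin{equation}\label{conv}
I=\int\widetilde G\,d\mu,\qquad \mu=\nu_1*\dots*\nu_d,\qquad
\widetilde G(\sigma,y)=G\big((\sigma^{(j)}e^{y^{(j)}})_{j\le r_1},(y^{(j)})_{j>r_1}\big),
\end{equation}
where the superscripts on $\sigma$ and $y$ denote components. We write $\|\cdot\|$ for the total variation norm, so that $\|\nu_i\|\le1$.

Let $Q_i$ be a positive multiple of $\prod_jf_{i,j}\prod_jh_{i,j}^2$, and put $\Gamma_i=Q_i\gamma_i'$. One analytic family contains $\mathcal F$, all $Q_i$ and all $\xi\cdot\Gamma_i$ with $\xi\in\R^r$. From now on, $U$, $X$ and $n$ are those of Lemma \ref{family} for this family. Scale $Q_i$ so that $\max_X|Q_i|=1$. With
\[
M_i=\sum_{y\in X}\Gamma_i(y)\Gamma_i(y)^T,
\]
Lemma \ref{family}(a) gives
\begin{equation}\label{Mi}
\sup_U|\xi\cdot\Gamma_i|\le C(\xi^TM_i\xi)^{1/2},\qquad \xi\in\R^r.
\end{equation}

We order the coordinates in \emph{rounds}. In one round, apply the Gram--Schmidt process to the vectors $\Gamma_i(y)$, $y\in X$, of all remaining coordinates, always pivoting on the largest residual. Then remove the coordinates that supplied a pivot; there are at most $r$. If all the vectors vanish, remove any one coordinate. A round costs $O(T_1d)$. All Gram--Schmidt coefficients have modulus at most $1$. By back substitution, every vector present in the round is therefore a combination of its pivots, with coefficients of absolute sum at most $2^r$.

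Group the rounds, $r$ at a time, into \emph{blocks} $E_1,E_2,\dots$, each of at most $r^2$ coordinates. Fix an integer $s\ge1$, which will determine the order of the scheme, and put
\[
S=E_1\cup\dots\cup E_s,\qquad \Sigma=\sum_{i\notin S}M_i=\Lambda\Lambda^T.
\]
Here $\Lambda\in\R^{r\times r'}$ has full column rank, and $\Lambda^+$ will denote its pseudoinverse. If there are fewer than $s$ blocks, $S$ contains all coordinates. The case $r'=0$ is allowed, with $\R^0$ a point of mass one. The algorithm performs only the first $sr$ rounds; the later blocks are used in the analysis. Constants may depend on $s$, but the exponents $n,\alpha,\beta$ will depend only on $\mathcal F$ and $r$.

\begin{lemma}\label{cramer}
For each block $E$ there is a function $\Delta(x_E)$, with $\|\Delta\|_\infty=1$, in an analytic family determined by $\mathcal F$ and $r$, that has the following property. For every $i$ in a later block and every $y\in X$,
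\[
\sum_{e\in E}P_e(x_E)\,\Gamma_e(x_e)=\Delta(x_E)\,\Gamma_i(y)\qquad\text{wherever }\Delta\ne0,
\]
where $P_e$ is analytic, does not depend on $x_e$, and satisfies $|P_e|\le2^r$.
\end{lemma}
\begin{proof}
Consider the minors of the matrix with columns $\Gamma_e(x_e)$, $e\in E$. Let $l$ be the largest order of a minor that is not identically zero, the minor of order zero being $1$. Let $\Delta$ be a minor of order $l$ with the largest supremum norm.

If a later block exists, $E$ consists of $r$ rounds. Take any minor formed from $\Gamma_i(y)$ and at most $r-1$ columns of the matrix. These columns miss one round of $E$. Expand $\Gamma_i(y)$ in the pivots of that round. The minor becomes a combination of values of minors of the original matrix, of the same order, with coefficients of absolute sum at most $2^r$. It thus vanishes if its order is $l+1$, and is at most $2^r\|\Delta\|_\infty$ if its order is $l$.

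Hence, wherever $\Delta\neq0$, the vector $\Gamma_i(y)$ lies in the span of the $l$ columns used by $\Delta$. For $l=r$ this is automatic. Cramer's rule gives the $P_e$, and we divide by $\|\Delta\|_\infty$.
\end{proof}

For $a=1,\dots,s$, let $\mu_a$ be the convolution of the $\nu_i$ over all blocks $E_b$ with $b\equiv a\pmod s$. Then $\mu=\mu_1*\dots*\mu_s$. The next lemma says that each factor is H\"older continuous on the scale of $\Sigma$, uniformly in $d$.

\begin{lemma}\label{smooth}
There is $\beta\in(0,1]$, depending only on $\mathcal F$ and $r$, such that
\[
\|\mu_a(\cdot-\Lambda z)-\mu_a\|\le C|z|^\beta,\qquad z\in\R^{r'},\quad a=1,\dots,s.
\]
\end{lemma}
\begin{proof}
We may assume that $z$ is nonzero and small, since the left side is at most $2$. Only blocks with $b\equiv a$ are used. Assign each $i\notin S$ to the last such block that precedes the block of $i$. It exists by the definition of $S$, and each block receives at most $sr^2$ indices. Let $\Sigma_b$ be the sum of the $M_i$ assigned to $E_b$, so that $\sum_b\Sigma_b=\Sigma$.

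\emph{Step 1: a cutoff.} With $\Delta_b$ from Lemma \ref{cramer}, put
\[
D_b=\Delta_b\prod_{e\in E_b}x_e(1-x_e)\,Q_e(x_e)\,w_e(x_e).
\]
If this product is small, one of its boundedly many factors is small. For the analytic factors we use Lemma \ref{family}(b) and $|w_e|\le A_0$. For the others we use $\PP(|w_e|\le t)\le t$. This gives
\[
\PP(|D_b|\le2\tau)\le C\tau^\alpha,
\]
with $\alpha>0$ depending only on $\mathcal F$ and $r$. Take $\tau$ so small that the right side is at most $1/2$.

Let $\chi:\R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. Given $x$, mark each block independently with probability $\chi(D_b/\tau)^2$, and let $\mathcal E$ be the set of marked blocks. Conditionally on $\mathcal E$, the blocks are still independent. A marked block has the density
\[
\varrho_b=\frac{\chi(D_b/\tau)^2\prod_{e\in E_b}|w_e|}{\EE\,\chi(D_b/\tau)^2}.
\]
It is smooth and compactly supported in the open cube. On its support, each factor of $D_b$ has modulus at least $c\tau$. Differentiation gives
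\begin{equation}\label{fisher}
|\nabla\varrho_b|^2\le C\tau^{-2}\varrho_b.
\end{equation}

A block is unmarked with probability at most $C\tau^\alpha$, and $\sum_b\Lambda^+\Sigma_b(\Lambda^+)^T$ is the identity. Apply Markov's inequality to the trace of the part of this sum with $b\notin\mathcal E$. It shows that, with probability at least $1-C\tau^\alpha$,
\begin{equation}\label{good}
\Sigma_{\mathcal E}:=\sum_{b\in\mathcal E}\Sigma_b\succeq\tfrac12\Sigma.
\end{equation}

\emph{Step 2: sharing the shift among the blocks.} Fix $\mathcal E$ satisfying \eqref{good}. Then $\Sigma_{\mathcal E}$ and $\Sigma$ have the same range. Put $\xi=\Sigma_{\mathcal E}^+\Lambda z$ and $\lambda_b=(\xi^T\Sigma_b\xi)^{1/2}$. We obtain
\begin{equation}\label{share}
\sum_{b\in\mathcal E}\Sigma_b\xi=\Lambda z,\qquad
\sum_{b\in\mathcal E}\lambda_b^2=(\Lambda z)^T\Sigma_{\mathcal E}^+\Lambda z\le2|z|^2.
\end{equation}
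The vector $\Sigma_b\xi$ is the sum of $(\xi\cdot\Gamma_i(y))\Gamma_i(y)$ over $y\in X$ and the indices $i$ assigned to $E_b$. These coefficients have absolute sum at most $C\lambda_b$. Form the same combination of the functions $P_e$ of Lemma \ref{cramer}, and multiply it by $Q_e/\Delta_b$. This gives a vector field $V_b=(V_{b,e})_{e\in E_b}$ such that, on the support of $\varrho_b$,
\begin{equation}\label{field}
\sum_{e\in E_b}V_{b,e}\,\gamma_e'=\Sigma_b\xi,\qquad
|V_b|\le C\lambda_b\tau^{-1},\qquad |\operatorname{div}V_b|\le C\lambda_b\tau^{-2}.
\end{equation}

\emph{Step 3: integration by parts.} Given $\mathcal E$, the variables $\Xi_b=\operatorname{div}(\varrho_bV_b)/\varrho_b$, $b\in\mathcal E$, are independent and have mean zero. By \eqref{fisher}, \eqref{share} and \eqref{field},
\begin{equation}\label{score}
\EE\Big[\Big(\sum_{b\in\mathcal E}\Xi_b\Big)^2\,\Big|\,\mathcal E\Big]
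\le C\tau^{-4}\sum_{b\in\mathcal E}\lambda_b^2\le C\tau^{-4}|z|^2.
\end{equation}
Let $Y=\sum\gamma_i$, $\sigma=\prod\sigma_i$ and $\omega=\prod\sgn w_i$, all taken over the coordinates of $\mu_a$. On the support of $\varrho_b$, both $\sigma$ and $\omega$ are locally constant in $x_{E_b}$. Let $\varphi$ be a compactly supported $C^1$ function on the group with $|\varphi|\le1$. By \eqref{share} and \eqref{field}, its derivative in the direction $\Lambda z$ satisfies
\[
(\partial_{\Lambda z}\varphi)(\sigma,Y)=\sum_{b\in\mathcal E}V_b\cdot\nabla_{x_{E_b}}[\varphi(\sigma,Y)].
\]
Integration by parts in each marked block and \eqref{score} give
\[
\big|\EE[\omega\,(\partial_{\Lambda z}\varphi)(\sigma,Y)\mid\mathcal E]\big|
=\Big|\EE\Big[\omega\,\varphi(\sigma,Y)\sum_{b\in\mathcal E}\Xi_b\,\Big|\,\mathcal E\Big]\Big|\le C\tau^{-2}|z|.
\]
Apply this to the translates of $\varphi$ by $t\Lambda z$ and integrate over $0\le t\le1$. Including the event that \eqref{good} fails, we find
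\[
\big|\EE\big[\omega\,(\varphi(\sigma,Y+\Lambda z)-\varphi(\sigma,Y))\big]\big|\le C\tau^\alpha+C\tau^{-2}|z|.
\]
Choose $\tau=|z|^{1/(2+\alpha)}$ and take the supremum over $\varphi$. The lemma follows with $\beta=\alpha/(2+\alpha)$.
\end{proof}

Let $N$ be a large integer with $N^s\ge d$. Let $\kappa$ be the law of $\Lambda Z/N$, where $Z$ is standard Gaussian in $\R^{r'}$, and let $e_0$ be the unit mass at the identity of the group. Define
\[
\mathcal K=e_0-(e_0-\kappa)^{*s}.
\]
Lemma \ref{smooth} gives $\|\mu_a*(e_0-\kappa)\|\le CN^{-\beta}$. Since convolution is commutative, the $s$ gains multiply:
\begin{equation}\label{high}
\|\mu-\mu*\mathcal K\|\le\prod_{a=1}^s\|\mu_a*(e_0-\kappa)\|\le CN^{-\beta s}.
\end{equation}
The measure $\mathcal K$ is the image under $\Lambda$ of a density $k_N$ on $\R^{r'}$. This density is a combination of Gaussians with variances $l/N^2$, $1\le l\le s$, and
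\begin{equation}\label{kernel}
\|k_N\|_{L^1}\le2^s,\qquad
0\le\widehat k_N(\xi)=1-\big(1-e^{-|\xi|^2/(2N^2)}\big)^s\le s\,e^{-|\xi|^2/(2N^2)}.
\end{equation}

\subsection{The splitting scheme and its complexity}

The functions $\gamma_i$ may be singular at the zeros of $Q_i$. Divide $[0,1]$ into $N$ equal intervals. Call an interval \emph{regular} for $i$ if $|Q_i|\ge C_0/N$ at its midpoint. By Lemma \ref{family}(a), we can fix $C_0$ so that $|Q_i|\ge1/N$ within complex distance $1/N$ of every regular interval. Let $\mathcal R_i$ be the union of the regular intervals, and let $\mathcal S_i$ be its complement.

On $\mathcal S_i$ we have $|Q_i|\le C/N$. After decreasing $\beta$ to at most $1/n$, Lemma \ref{family}(b) gives
\begin{equation}\label{sing}
\PP(x_i\in\mathcal S_i)\le CN^{-\beta}\le\tfrac12.
\end{equation}
Lemma \ref{family}(c), applied to $Q_i^2-C_0^2/N^2$, shows that $\mathcal S_i$ has at most $C$ components. Under (Z), all $\mathcal S_i$ are empty once $N$ exceeds a constant.

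\begin{lemma}\label{regular}
For each $i\notin S$ one can compute, at cost $CT_1N^3$, a vector $y_i\in\R^r$ such that $\gamma_i=y_i+\Lambda z_i$ on $\mathcal R_i$, where
\[
\operatorname*{osc}_{\mathcal R_i}z_i\le CN^nm_i,\qquad
\Big|\frac{d^jz_i}{dx^j}\Big|\le C_jN^j\ \ (j\ge1),\qquad
\big|\EE[z_i\mid x_i\in\mathcal R_i]\big|\le CN^{n-s},
\]
and the numbers $m_i\ge0$ satisfy $\sum_{i\notin S}m_i^2\le r$.
\end{lemma}
\begin{proof}
Put $m_i^2=\tr(\Lambda^+M_i(\Lambda^+)^T)$. These numbers sum to $r'$. Choose a height $t\in[0,1/N]$ at distance at least $c/N$ from the imaginary parts of the points that Lemma \ref{family}(c) associates with $Q_i$. Join $x',x\in\mathcal R_i$ by the polygon through $x'+\ii t$ and $x+\ii t$. On this path $|Q_i|\ge cN^{-n}$. The real part of $\int f'/f$ is the increment of $\log|f|$, so \eqref{Mi} yields
\[
|\xi\cdot(\gamma_i(x)-\gamma_i(x'))|=\Big|\operatorname{Re}\int\frac{\xi\cdot\Gamma_i}{Q_i}\,d\zeta\Big|\le CN^n(\xi^TM_i\xi)^{1/2}.
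\]
Hence $\gamma_i(x)-\gamma_i(x')$ lies in the range of $M_i$, and so in that of $\Lambda$. Fix $x'$ and put $z_i=\Lambda^+(\gamma_i-\gamma_i(x'))$. Then $|z_i|\le CN^nm_i$. The derivative $z_i'=\Lambda^+\Gamma_i/Q_i$ is holomorphic and bounded by $CN$ within distance $1/N$ of $\mathcal R_i$. Cauchy's estimate bounds the higher derivatives.

It remains to center $z_i$. Interpolate $w_i$ and $N^{-n}z_i$ on a mesh of width $N^{-2}$ by polynomials $\widetilde w$ and $\widetilde z$ of degree $s$. The uniform errors are at most $CN^{-s}$. Lemma \ref{semi} gives the averages of $|\widetilde w|$ and $|\widetilde w|\widetilde z$ on each cell within $N^{-s}$, at cost $CN$. By \eqref{sing}, this determines the conditional mean of $z_i$ within $CN^{n-s}$. Subtract the computed mean from $z_i$ and adjust $y_i$.
\end{proof}

Expand $\mu*\mathcal K$ according to the set $B$ of coordinates $i\notin S$ with $x_i\in\mathcal S_i$. By \eqref{sing} and a union bound, the terms with $|B|\ge s$ have total norm at most
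\begin{equation}\label{manybad}
C(dN^{-\beta})^s.
\end{equation}
Let $\mathcal B$ be the collection of sets $B$ with $|B|<s$, so that $|\mathcal B|\le sd^{s-1}$. Under (Z) we take $\mathcal B=\{\emptyset\}$, and the error \eqref{manybad} is absent.

Fix $B\in\mathcal B$. Let $J$ be the complement of $S\cup B$, and put $y_J=\sum_{i\in J}y_i$. The convolution of $\mathcal K$ with the regular parts of the $\nu_i$, $i\in J$, is the image under $z\mapsto y_J+\Lambda z$ of the signed density
\[
\rho_B(\sigma,z)=\int_{\prod_{i\in J}\mathcal R_i}\mathbf 1\Big[\prod_{i\in J}\sigma_i=\sigma\Big]\,k_N\Big(z-\sum_{i\in J}z_i\Big)\prod_{i\in J}w_i\,dx_J.
\]
Its Fourier transform splits into one-dimensional integrals:
\begin{equation}\label{oneD}
\widehat\rho_B(\sigma,\xi)=2^{-r_1}\widehat k_N(\xi)\sum_\psi\psi(\sigma)\prod_{i\in J}\int_{\mathcal R_i}w_i\,\psi(\sigma_i)\,e^{-\ii\xi\cdot z_i}\,dx_i,
\end{equation}
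where $\psi$ runs over the characters of $\{\pm1\}^{r_1}$.

Put $H=N^{n+1}$ and $\Omega_B=[0,1]^S\times\prod_{i\in B}\mathcal S_i$. The other coordinates enter through
\begin{equation}\label{lowD}
I_B(\sigma,\xi)=\frac1{(2H)^{r'}}\int_{[-H,H]^{r'}}\int_{\Omega_B}
e^{\ii\xi\cdot z}\,\widetilde G\Big(\sigma\prod_{i\in S\cup B}\sigma_i,\ y_J+\Lambda z+\sum_{i\in S\cup B}\gamma_i\Big)\prod_{i\in S\cup B}w_i\,dx\,dz.
\end{equation}
This integral has at most $sr^2+s+r$ variables, and $|I_B|\le1$. The splitting scheme is
\begin{equation}\label{scheme}
I\approx\sum_{B\in\mathcal B}\ \sum_{\sigma\in\{\pm1\}^{r_1}}\ \sum_{\substack{\xi\in(\pi/H)\mathbb Z^{r'}\\|\xi|\le N^2}}\widehat\rho_B(\sigma,\xi)\,I_B(\sigma,\xi).
\end{equation}
We evaluate \eqref{oneD} by composite Gauss rules and \eqref{lowD} by Lemma \ref{expsum}.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $0<\delta\le1$. For every $d\ge1$ and $0<\eps<1$, the deterministic scheme \eqref{scheme}, applied to each term of $F$ with suitable $s$ and $N$, returns a number $\widetilde I$ with
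\[
|I-\widetilde I|\le\eps\|F\|_*.
\]
Its computational complexity is at most
\begin{equation}\label{general}
C\,T_1R\,d^{c_*/\delta}\eps^{-\delta}.
\end{equation}
If (Z) also holds, the complexity is at most
\begin{equation}\label{linear}
C\,T_1R\,d^{1+\delta}\eps^{-\delta}.
\end{equation}
The exponent $c_*$ depends only on $\mathcal F$ and $r$. The constant $C$ depends only on $\delta$, $\mathcal F$, $r$, $G$, $(A_j)$ and, in \eqref{linear}, on $c_0$.
\end{theorem}
\begin{proof}
We treat one normalized term. Put
\[
c_1=2(n+3)r+4,\qquad s=\lceil c_1/(\beta\delta)\rceil.
\]
This choice is not circular, because $n$ and $\beta$ do not depend on $s$. The number of frequencies in \eqref{scheme} is at most $CN^{(n+3)r}\le CN^s$.

\emph{Truncation.} Condition on $x_i\in\mathcal R_i$ for all $i\in J$. By Lemma \ref{regular} and $d\le N^s$, the sum $\sum_{i\in J}z_i$ has mean of norm at most $CN^n$. The squared oscillations of its terms add up to at most $CN^{2n}$. By Hoeffding's inequality, the sum leaves $[-H/2,H/2]^{r'}$ with probability at most $Ce^{-cN^2}$. Since $k_N$ has Gaussian tails, the $L^1$ norm of $\rho_B$ outside $[-H,H]^{r'}$ is at most $Ce^{-cN^2}$.

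With an error of this size, we may therefore replace $\rho_B$ by its $2H$-periodization restricted to the cube. The periodization has the Fourier series $(2H)^{-r'}\sum_\xi\widehat\rho_B(\sigma,\xi)e^{\ii\xi\cdot z}$. By \eqref{kernel} and $|\widehat\rho_B|\le\widehat k_N$, the frequencies $|\xi|>N^2$ contribute at most $Ce^{-cN^2}$. So the error of \eqref{scheme} with exact integrals is at most the sum of \eqref{high}, \eqref{manybad} and $C|\mathcal B|e^{-cN^2}$.

\emph{The integrals \eqref{oneD}.} On a regular interval $\sigma_i$ is constant. By (A1), Lemma \ref{regular} and $|\xi|\le N^2$, the $j$-th derivative of the integrand is at most $C_jN^{3j}$. The $s$-point Gauss rule on a mesh of width $N^{-4}$ thus has error at most $CN^{-2s}$ and costs $CT_1N^4$. Each exact integral has modulus at most $1$, and $d\le N^s$. Hence the error in $\widehat\rho_B$ is at most $CdN^{-2s}$.

\emph{The integrals \eqref{lowD}.} Split $\Omega_B$ into at most $C$ boxes, and split the $z$-cube into at most $CN^{(n+3)r}$ cubes of side $N^{-2}$. Rescale each product of a box and a cube to the unit cube. There $W=e^{\ii\xi\cdot z}\prod_{i\in S\cup B}w_i$ has uniformly bounded derivatives of every order. Add one variable by writing
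\[
G=\int_0^1\big(\mathbf 1[G>\lambda]-\mathbf 1[G<-\lambda]\big)\,d\lambda.
\]
By (A3), both conditions describe finite disjoint unions of sets on which fixed polynomials in $(u,v,\lambda)$ have prescribed signs. Substitute the arguments from \eqref{lowD} into these polynomials. Clear denominators by an even power of $\prod_{i\in S\cup B}\prod_jh_{i,j}$, which changes signs only on a null set. Each monomial becomes a member of a fixed analytic family times the exponential of an affine function of $z$. So Lemma \ref{expsum} applies. With exponent $1/(2s)$, it gives each rescaled integral within $N^{-2s}$ at cost $CT_1N$. Thus $I_B(\sigma,\xi)$ is obtained within $CN^{-2s}$ at cost $CT_1N^{(n+3)r+1}$.

\emph{Choice of $N$.} Summed over $B$, $\sigma$ and $\xi$, the evaluation errors are at most $C|\mathcal B|dN^{-s}$. The total work, including the rounds and Lemma \ref{regular}, is at most $CT_1|\mathcal B|\,dN^{c_1}$.

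In general $|\mathcal B|\le sd^{s-1}$, so the total error is at most $C(dN^{-\beta})^s$. It is at most $\eps$ for $N=\lceil C'(d\eps^{-1/s})^{1/\beta}\rceil$ with $C'$ large. The work is then at most
\[
CT_1d^{\,s+c_1/\beta}\eps^{-c_1/(\beta s)},
\]
which gives \eqref{general} with $c_*=3c_1/\beta$.

Under (Z) we have $|\mathcal B|=1$, and the total error is at most $CdN^{-\beta s}$. The choice $N=\lceil C'(d/\eps)^{1/(\beta s)}\rceil$ gives the work $CT_1d\,(d/\eps)^\delta$. Both choices satisfy $N^s\ge d$. Summation over the $R$ terms completes the proof.
\end{proof}

\begin{remark}
The case $G\equiv1$ is the problem of \cite{WJX}. There the composite rule with $j$ Gauss points and mesh width $h$ has the error bound $Cdh^{2j}\|F\|_*$, provided $dh^{2j}\le1$. This leads to the cost $CT_1Rd(d/\eps)^{1/(2j)}$. So \eqref{linear} says that, at every fixed order, a discontinuous factor $G$ changes only the constant in this bound.
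\end{remark}

\begin{remark}
Unlike the nodes of \cite{WJX}, ours depend on the integrand. The constants come from compactness and cell decomposition and are not explicit. They depend on $p$ when $\Psi$ occurs inside $G$. The theorem counts exact real operations, and makes no claim about rounding errors or practical speed.
\end{remark}

\section{Application to high-dimensional eigenvalue problems}\label{sec:eig}

In this section the subnetworks and the one-dimensional coefficient functions lie in a fixed analytic family. They may have zeros, and may contain the factor $x_i(1-x_i)$ that enforces a Dirichlet condition.

Consider first a domain
\begin{equation}\label{domain}
\mathcal D=\Big\{x\in\Omega:\Big(\sum_{i=1}^dg_{i,1}(x_i),\dots,\sum_{i=1}^dg_{i,r}(x_i)\Big)\in E\Big\},
\end{equation}
where $E\subset\R^r$ is a fixed semialgebraic set and $g_{i,j}\in\mathcal F$. This includes the part of $\Omega$ lying in any Boolean combination of a fixed number of half-spaces and balls, with arbitrary normals, centers and radii.

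\begin{corollary}\label{cordomain}
Fix $k$ and $m$, and let $F$ be a polynomial integrand as in \eqref{old}. Then $\int_{\mathcal D}F\,dx$ can be computed deterministically within $\eps\|F\|_*$ at cost
\[
C\,T_1qp^k((d+m)^m+k)^k\,d^{1+\delta}\eps^{-\delta},
\]
where $C$ does not depend on $d$, $p$, $q$ or $\eps$.
\end{corollary}
\begin{proof}
Take $r_1=0$, $h_{i,j}=1$ and $G=\mathbf 1_E$. Then (Z) holds. Use \eqref{R} and \eqref{linear}.
\end{proof}

For example, the finite potential well $-\Delta\Psi-V_0\mathbf 1_{\mathcal D}\Psi=\lambda\Psi$ has one term in its Rayleigh quotient that \eqref{old} does not cover, namely $\int_{\mathcal D}\Psi^2dx$. Here $R=p^2$, and the cost is $CT_1p^2d^{1+\delta}\eps^{-\delta}$. The error is measured on the whole box, so it gives no useful relative accuracy if $\mathcal D$ carries an exponentially small part of the mass.

Next we let the network enter the nonlinearity.

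\begin{corollary}\label{corloss}
Fix $p$ and a finite vector $\mathcal C\Psi$ of contractions. Let $\mathcal L$ be a fixed semialgebraic function with $|\mathcal L(y)|\le(1+|y|^2)^l$ for an integer $l\ge0$, and put $F=(1+|\mathcal C\Psi|^2)^l$. Then $\int_{\mathcal D}\mathcal L(\mathcal C\Psi)\,dx$ can be computed deterministically within $\eps\|F\|_*$ at cost $CT_1d^{O(1/\delta)}\eps^{-\delta}$.
\end{corollary}
\begin{proof}
The function $F$ expands into $O(d^{O(1)})$ products. By Lemma \ref{contraction}, $\mathbf 1_{\mathcal D}\,\mathcal L(\mathcal C\Psi)/F$ has the form $G(u,v)$ with (A2) and (A3). Use \eqref{general}.
\end{proof}

This covers the area functional, the obstacle penalty $\max\{-\Psi,0\}^2$ and the free boundary energy $|\nabla\Psi|^2+\mathbf 1[\Psi>0]$. A better choice of $F$ often gives a sharper error scale. For the $k$-Laplace eigenvalue problem with odd $k$, the integrands of the Rayleigh quotient are
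\[
|\Psi|^k=\Psi^k\cdot\sgn\Psi,\qquad
|\nabla\Psi|^k=\sum_{i=1}^d\big(|\nabla\Psi|^{k-1}\partial_i\Psi\big)\cdot\frac{\partial_i\Psi}{|\nabla\Psi|},
\]
with $0/0=0$. In each product the first factor is a homogeneous polynomial of degree $k$ in $\Psi$ and its derivatives. The second is an admissible $G$, because $\phi_{i,j}'/\phi_{i,j}$ is a sum as in (A2) with one nonzero term.

\section{Examples that limit further improvement}\label{sec:ex}

\subsection{The dependence on the accuracy}

The volume of $\{x\in\Omega:a\cdot x\le b\}$, for positive integers $a_i$ and $b$, is an instance of \eqref{I} that satisfies (Z). Computing it is \#P-hard \cite{DF}. It is a rational number whose denominator divides $d!\prod_ia_i$, so polynomially many digits determine it. A bound polynomial in $d$ and $\log(1/\eps)$ in Theorem \ref{main} would therefore solve a \#P-hard problem in polynomially many real operations.

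\subsection{The dependence on the dimension}

The exponent of $d$ in \eqref{general} grows with the order $1/\delta$. The following reduction indicates that some growth is necessary without (Z). The $t$-SUM problem asks whether $t$ of the given integers $a_1,\dots,a_d\in[-d^{2t},d^{2t}]$ sum to zero. It is W[1]-complete \cite{ALW}.

\begin{proposition}
Suppose that \eqref{general} held with $d^{c_*/\delta}$ replaced by $d^c$, where $c$ does not depend on $\delta$. Then, for every fixed $t$, the $t$-SUM problem could be decided in $O(d^{c+1})$ real operations.
\end{proposition}
\begin{proof}
Put $M=d^{2t}$, $\vartheta=1/(8Md)$, $\eta=\vartheta/(2d)$ and $b_i=\eta^2/(\eta^2+x_i^2)$. Take $F=1$ and
\[
v_1=8M\sum_ib_i(1-b_i),\qquad v_2=\sum_i(b_i-t/d),\qquad v_3=\sum_ia_ib_i.
\]
Let $G$ be the indicator of $\{v_1\le1,\ |v_2|\le\frac12,\ |v_3|\le\frac12\}$, and let $\mathcal F$ consist of the polynomials of degree at most $4$. Neither depends on $t$.

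Suppose that $G=1$ at some point. Then $\sum_i\dist(b_i,\{0,1\})\le1/(4M)$ there. For $B=\{i:b_i>1/2\}$, the integers $|B|-t$ and $\sum_{i\in B}a_i$ have modulus at most $3/4$. So $B$ is a solution.

Conversely, let $B$ be a solution. Suppose that $x_i\le\vartheta\eta$ for $i\in B$ and $x_i\ge1/(2d)$ for $i\notin B$. Then each $b_i$ is within $\vartheta^2$ of $\mathbf 1[i\in B]$, and so $G=1$. Hence $I\ge\frac12(128M^2d^3)^{-t}$.

The accuracy $\eps=\frac18(128M^2d^3)^{-t}$ therefore decides the instance. For $\delta=1/(4t^2+3t)$ we have $\eps^{-\delta}=O(d)$.
\end{proof}

The conclusion would be a nonuniform, real-number analogue of $\mathrm{FPT}=\mathrm W[1]$.

\section{Conclusions}

We have shown that deterministic integration of a TNN, to any order and with work polynomial in the dimension, does not need a polynomial integrand. For analytic subnetworks, the main theorem of \cite{WJX} extends in two ways.
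\begin{enumerate}
\item At fixed rank, the integrand may contain semialgebraic functions of the network and its contractions, with arbitrary kinks and jumps.
\item The box may be replaced by a domain \eqref{domain}. At each fixed order, the dependence on $d$, $p$, $q$ and $\eps$ is the same as for the box.
\end{enumerate}
The following questions remain open.
\begin{enumerate}
\item Can the constant be made polynomial in $p$ when the network occurs inside the nonlinearity?
\item Does the result hold for tensor trains? Our estimate \eqref{high} uses commutativity.
\item Is there a numerically stable version of the scheme with moderate, explicit constants?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{ALW} A. Abboud, K. Lewi and R. Williams, Losing weight by gaining edges, Proc. ESA, 2014.
\bibitem{BCFM} A. Bhattacharyya, G. Cormode, Y. Fu and K. S. Meel, Total variation distance estimation through domain reduction, arXiv:2609.18707.
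\bibitem{BKZ} V. I. Bogachev, E. D. Kosov and G. I. Zelenov, Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality, Trans. Amer. Math. Soc. 370 (2018).
\bibitem{CS} Z. Cai and Z. Shi, ND-TNN: Tensor-neural-network approximation for high-dimensional nonlocal diffusion models, arXiv:2606.08685.
\bibitem{CFWX} H. Chen, R. Fu, Y. Wang and H. Xie, Solving high-dimensional parametric elliptic equation using tensor neural network, arXiv:2402.00040.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{DF} M. E. Dyer and A. M. Frieze, On the complexity of computing the volume of a polyhedron, SIAM J. Comput. 17 (1988).
\bibitem{FGZ} M. Feischl, B. Gr\"a\ss le and F. Zehetgruber, Fast quadrature of neural networks via \#SAT, arXiv:2611.40815.
\bibitem{FY} J.-P. Fran\c coise and Y. Yomdin, Bernstein inequalities and applications to analytic geometry and differential equations, J. Funct. Anal. 146 (1997).
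\bibitem{Frisch} J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, Invent. Math. 4 (1967).
\bibitem{Fu} Y. Fu, On deterministically computing total variation distance via zonotope compression, arXiv:2609.24235.
\bibitem{GKS} A. D. Gilbert, F. Y. Kuo and I. H. Sloan, Preintegration is not smoothing when monotonicity fails, arXiv:2112.11621.
\bibitem{GKLS} A. Griewank, F. Y. Kuo, H. Le\"ovey and I. H. Sloan, High dimensional integration of kinks and jumps -- smoothing by preintegration, arXiv:1712.00920.
\bibitem{Gromov} M. Gromov, Entropy, homology and semialgebraic geometry, Ast\'erisque 145--146 (1987).
\bibitem{Gunluk} K. Gunluk, Deterministic volume estimation of truncated hypercubes, arXiv:2605.19809.
\bibitem{LLWX} Y. Li, Z. Lin, Y. Wang and H. Xie, Tensor neural network interpolation and its applications, preprint, 2024.
\bibitem{Saye} R. I. Saye, High-order quadrature methods for implicitly defined surfaces and volumes in hyperrectangles, SIAM J. Sci. Comput. 37 (2015).
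\bibitem{Servedio} R. A. Servedio, Every linear threshold function has a low-weight approximator, Comput. Complexity 16 (2007).
\bibitem{Stam} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Information and Control 2 (1959).
\bibitem{WJX} Y. Wang, P. Jin and H. Xie, Tensor neural network and its numerical integration, arXiv:2207.02754.
\end{thebibliography}
\end{document}
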